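# Finding Correlated Equilibrium of Constrained Markov Game in Expectation: Linear Convergence and the Price of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ma and Zhou (NeurIPS 2022) proposed a primal-dual algorithm for correlated equilibrium (CE) of constrained Markov games. It returns a randomly drawn policy, with convergence rate $\mathcal O(1/\sqrt T)$ and sample complexity $\widetilde{\mathcal O}(H^9SA^2\epsilon^{-4})$ under Slater's condition. We first show that their bound on the constraint violation of the drawn policy is false, and that no algorithm attains it with polynomially many samples. The attainable guarantee keeps their expected duality gap and imposes the constraints on average over the draw.

For this guarantee we obtain the linear rate $\mathcal O(He^{-T/(5d)})$, where $d$ is the total number of constraints, and the sample complexity $\widetilde{\mathcal O}(\min\{d,H^2\epsilon^{-2}\}H^5SA^2\epsilon^{-2})$. Neither result needs Slater's condition. When that condition holds, the average violation can be made zero. We also prove that every algorithm needs $\widetilde\Omega(\min\{d,\epsilon^{-2}\}H^2SA\epsilon^{-2})$ episodes. The joint dependence on $d$, $S$ and $\epsilon$ is therefore optimal up to logarithmic factors.

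## 1 Introduction

In a constrained Markov game, each agent maximizes its own return while keeping several other returns above given thresholds. All of these returns depend on the joint policy, so one agent's behavior changes what is feasible for the others. Without constraints, V-learning finds an $\epsilon$-approximate correlated equilibrium (CE) from $\widetilde{\mathcal O}(H^5SA^2\epsilon^{-2})$ episodes [16]. Here $H$ is the horizon, $S$ is the number of states, and $A$ is the largest number of actions of one agent.

Chen, Ma and Zhou [10] extended CE to the constrained setting. Their algorithm solves $T$ unconstrained Lagrangian games and returns one of the $T$ solutions at random. Their main result (Theorem 3 and Corollary 5.1 of [10]) asserts that the expected duality gap and constraint violation decay as $1/\sqrt T$, at a total cost of $\widetilde{\mathcal O}(H^9SA^2\epsilon^{-4})$ episodes. Bernasconi et al. [5] pointed out that this controls incentives only in expectation. Computing a single approximate constrained CE was later shown to be PPAD-complete [4]. To our knowledge, the rate and sample complexity of the in-expectation guarantee have not been improved for general games, and no lower bound separates it from unconstrained learning.

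**The goal of this work** is to determine how many additional samples the constraints cost. This raises three questions. The first is which guarantee is attainable at all, since the violation bound of [10] turns out to be incorrect. The second is how to accelerate the dual update when there is no common convex dual function to minimize. The third is whether the number of constraints must enter the sample complexity, given that one episode reveals the rewards of all constraints at once.

### 1.1 Our Contributions

We first identify the attainable guarantee. The violation bound stated in [10] fails for their algorithm on a two-action example. Theorem 1 shows that any algorithm needs $2^{\Omega(\epsilon^{-1/3})}$ episodes to meet it together with their gap bound. The gap bound itself is correct, and their algorithm does satisfy the constraints approximately on average over the draw. We call this guarantee *CE in expectation*. All our upper bounds concern it.

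We then give an algorithm that converges linearly to the accuracy of its subroutines (Theorem 2). It needs $\mathcal O(d\log(H/\epsilon))$ unconstrained games, in place of order $\epsilon^{-2}$, and it does not need strict feasibility. A second dual rule covers large $d$. The resulting sample complexity (Corollary 5.1) improves on that of [10] for every $d$.

Finally, Theorem 3 gives a lower bound for all learners, including centralized and computationally unbounded ones. It matches the upper bound in $d$, $S$ and $\epsilon$. The table omits logarithmic factors, and $\xi$ is the Slater margin.

| Result | Slater's condition | Average violation | Episodes |
|---|---|---|---|
| [10], corrected as in Section 3 | needed | $\epsilon$ | $H^9SA^2\epsilon^{-4}$ |
| Corollary 5.1, item 1 | not needed | $\epsilon$ | $\min\{d,H^2\epsilon^{-2}\}\,H^5SA^2\epsilon^{-2}$ |
| Corollary 5.1, item 2 | needed | $0$ | $d\,H^7SA^2\xi^{-2}\epsilon^{-2}$ |
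| Theorem 3 (lower bound) | holds with $\xi=1/8$ | $\epsilon$ | $\min\{d,\epsilon^{-2}\}\,H^2SA\,\epsilon^{-2}$ |

### 1.2 Other Related Work

**Constrained games:** For explicitly given normal-form games with a fixed number of agents, [5] computes constrained equilibria by enumerating multipliers. Feng et al. [12] obtain a $1/\sqrt T$ primal-dual rate for potential games with a shared constraint. Query lower bounds for fixed points and Nash equilibria appear in [15, 3]. Recent work [9] proves computational hardness of equilibria that mix few product distributions. Our lower bound is statistical, and it allows each drawn policy to be arbitrarily correlated.

**Constrained reinforcement learning:** For one agent, near-optimal sample complexities are known [21, 18], and tightening the thresholds is a standard way to remove violation [21]. Gladin et al. [13] obtain linear convergence by applying cutting planes to the convex dual function of a constrained Markov decision process.

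**Cutting planes in games:** Our way of extracting a mixture from a sequence of cuts follows the ellipsoid-against-hope method [19], its general form [11], and its use for expected variational inequalities [23].

## 2 Preliminaries of Constrained Markov Game

There are $M$ agents, $S$ states and $H$ steps. Each agent has at most $A$ actions, and the initial state is drawn from a fixed distribution. A joint policy $\pi$ selects joint actions from the history and possibly a hidden random seed. Agent $m$ has an objective reward $r^{(m)}_{0,h}$ and $d_m\ge0$ constraint rewards $r^{(m)}_{j,h}$, all normalized to $[0,1]$. Define

$$V_j^{(m)}(\pi)=\mathbb E_\pi\Big[\sum_{h=1}^H r^{(m)}_{j,h}(s_h,a_h)\Big],\qquad V^{(m)}=\big(V^{(m)}_1,\dots,V^{(m)}_{d_m}\big).$$

The constraints are $V^{(m)}(\pi)\ge c^{(m)}$, where $c^{(m)}\in[0,H]^{d_m}$. Their total number is $d=\sum_m d_m\ge1$.

A *stochastic modification* $\phi$ of agent $m$ replaces its recommended action by a random action. The replacement may depend on the history, the current state and the recommendation. The modified policy is written $\phi\circ\pi$. As in eq. (5) of [10], the *duality gap* is

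$$D^{(m)}(\pi)=\max\big\{V_0^{(m)}(\phi\circ\pi):\ V^{(m)}(\phi\circ\pi)\ge c^{(m)}\big\}-V_0^{(m)}(\pi).\tag{1}$$

**Assumption 1** (Margin $\xi\ge0$)**.** *For every $m$ and $\pi$, some modification $\phi$ of agent $m$ satisfies $V^{(m)}(\phi\circ\pi)\ge c^{(m)}+\xi\mathbf 1$.*

For $\xi>0$ this is the Slater condition of [10]. For $\xi=0$ it only says that the maximum in (1) is over a nonempty set.

The rewards and transitions are unknown. In each episode the learner chooses a joint policy and observes the trajectory and all rewards along it. Sample complexity is the number of episodes. We use one result on unconstrained games.

**Fact 2.1** (V-learning; Theorem 7 of [16])**.** *Consider an unconstrained Markov game with rewards in $[0,1]$. With probability at least $1-\beta$, V-learning finds an $\alpha$-CE from $\widetilde{\mathcal O}(H^5SA^2\alpha^{-2})$ episodes. An $\alpha$-CE is a policy at which no modification gains more than $\alpha$. The hidden factor is logarithmic in $MHSA/(\alpha\beta)$.*

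The statement in [16] uses deterministic modifications and a fixed initial state. A stochastic modification is a mixture of deterministic ones, and a random initial state costs one extra step.

## 3 Correlated Equilibrium in Expectation

### 3.1 Violation of the Drawn Policy

A *lottery* $w$ is a finitely supported distribution over joint policies. Let $W^{(m)}(\pi)=\xi^{-1}\sum_{j\ge1}\big(c_j^{(m)}-V_j^{(m)}(\pi)\big)_+$. Theorem 3 of [10] asserts that, for large $T$ and accurate primal updates, the uniform lottery over the iterates satisfies

$$\mathbb E_{\pi\sim w}D^{(m)}(\pi)\le\epsilon,\qquad \mathbb E_{\pi\sim w}W^{(m)}(\pi)\le\epsilon\qquad\text{for all }m.\tag{2}$$

For a counterexample, take $M=H=S=1$, actions $a\in\{0,1\}$, rewards $r_0=1-a$ and $r_1=a$, and $c=\xi=1/2$. An exact primal update may always return a deterministic action $a$. Such a policy has $D=a-1/2$ and $W=1-a$. Hence $\mathbb ED+\mathbb EW=1/2$ for every $T$. The faulty step follows eq. (41) of [10], where a comparator that must be the same for all iterations is chosen to depend on the iteration.

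Changing the algorithm does not help.

**Theorem 1** (The stated guarantee is unattainable)**.** *Let $\epsilon$ be below a sufficiently small absolute constant. There is a class of games with $H=S=1$, $A=\mathcal O(\log^3(1/\epsilon))$, $M=\mathcal O(\epsilon^{-3})$, $d_m\le1$ and $\xi=1/8$ with the following property. Any learner that achieves (2) with probability at least $1/2$ on every game in the class needs at least $2^{\lfloor\epsilon^{-1/3}\rfloor}-2$ episodes.*

### 3.2 The Corrected Guarantee

We keep the first condition in (2) and move the expectation inside the constraints.

**Definition 3.1** (CE in expectation)**.** *A lottery $w$ is an $(\epsilon,\nu)$-CE in expectation if, for every agent $m$,*

$$\mathbb E_{\pi\sim w}D^{(m)}(\pi)\le\epsilon,\qquad \mathbb E_{\pi\sim w}V^{(m)}(\pi)\ge c^{(m)}-\nu\mathbf 1.$$

The constraints of the game already average over actions and transitions, and here they also average over the draw. A deviating agent may see the drawn policy and use any modification that is feasible against it. Appendix G verifies that the algorithm of [10] meets this definition at the rate $1/\sqrt T$. This is the baseline that we improve.

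## 4 A Cutting-Plane Primal-Dual Algorithm

We give each constrained agent one dual coordinate per constraint and one more for its objective, as with Fritz John multipliers. Let

$$\mathcal I=\{(m,j):d_m\ge1,\ 0\le j\le d_m\},\qquad n=|\mathcal I|\le2d,$$

and let $\Delta$ be the probability simplex on $\mathcal I$.

---

**Algorithm 1** Primal-Dual Algorithm for CE in Expectation

**Input:** accuracy $\alpha\in(0,H/2]$, tightening $\tau\in[0,\xi]$, number of iterations $T$.

**For** $t=1,\dots,T$:

1. Choose $y_t$ in the relative interior of $\Delta$ by Rule C or Rule E below. Set $\lambda^{(m)}_{t,j}=y_{t,(m,j)}/y_{t,(m,0)}$ for $1\le j\le d_m$.
2. Find an $\alpha$-CE $\pi_t$ of the unconstrained game with rewards
$$\frac{r^{(m)}_{0,h}+\sum_{j\ge1}\lambda^{(m)}_{t,j}r^{(m)}_{j,h}}{1+\|\lambda_t^{(m)}\|_1}\in[0,1].$$
3. Obtain $\widehat V_t^{(m)}\in[0,H]^{d_m}$ with $\|\widehat V_t^{(m)}-V^{(m)}(\pi_t)\|_\infty\le\alpha$.
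4. Put $g_t^{(m)}=\widehat V_t^{(m)}-c^{(m)}+(2\alpha-\tau)\mathbf 1$, and define $G_t\in\mathbb R^{\mathcal I}$ by
$$G_{t,(m,0)}=\max\big\{-H,\,-\lambda_t^{(m)\top}g_t^{(m)}\big\},\qquad G_{t,(m,j)}=g^{(m)}_{t,j}\quad(j\ge1).$$
5. Solve the linear program $\gamma_t=\min_w\max_{i\in\mathcal I}\big(-\sum_{u\le t}w_uG_{u,i}\big)_+$ over distributions $w$ on $\{1,\dots,t\}$. If $\gamma_t=0$, set $\gamma_T=0$ and stop.

**Output:** the lottery that draws $\pi_u$ with probability $w_u$, for the last minimizer $w$.

---

**Rule C (central cuts).** Let $P_t=\{y\in\Delta:\ y^\top G_u\le0\text{ for all }u<t\}$. Choose an interior point $y_t$ of $P_t$ such that every hyperplane through $y_t$ leaves at most $2/3$ of the volume of $P_t$ on each side. Interiors, hyperplanes and volumes are taken in the affine hull of $\Delta$.

The centroid qualifies, because a hyperplane through the centroid of a convex body leaves at least $1/e$ of the volume on each side [14]. A qualifying point can also be found by random-walk sampling [6].

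**Rule E (exponential weights).** Take $y_{t,i}\propto\exp\big(-\eta\sum_{u<t}G_{u,i}\big)$ with $\eta=\frac1{3H}\sqrt{8\ln n/T}$.

**Comparison to the existing art.** The algorithm of [10] takes projected gradient steps in a box whose size depends on $\xi$, and it weights all iterates equally. Algorithm 1 needs no such box, and it optimizes the weights. The single-agent method of [13] minimizes a convex dual function, which is not available in a general-sum game. Treating the stacked multipliers as an expected variational inequality with constant deviations [23] would bound only the sum of the agents' gaps. That is insufficient, because individual gaps can be negative. The extra coordinates $(m,0)$ give a separate bound for each agent and at most double the dimension. The shift $2\alpha$ in step 4 absorbs all errors proportional to $\|\lambda_t^{(m)}\|_1$, so the multipliers may be arbitrarily large.

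## 5 Convergence Analysis and Sample Complexity

**Theorem 2** (Convergence rate)**.** *Let Assumption 1 hold with $\xi\ge0$. Put $\theta=\tau/\xi$, with $\theta=0$ if $\tau=0$. For every agent $m$, the output of Algorithm 1 satisfies*

$$\mathbb E_{\pi\sim w}D^{(m)}(\pi)\le\gamma_T+\alpha+\theta H,\qquad \mathbb E_{\pi\sim w}V^{(m)}(\pi)\ge c^{(m)}+(\tau-3\alpha-\gamma_T)\mathbf 1.$$

*Moreover,*

$$\gamma_T\le3He^{-T/(5d)}\ \text{ under Rule C},\qquad \gamma_T\le3H\sqrt{\frac{\ln(2d)}{2T}}\ \text{ under Rule E}.$$

**Corollary 5.1** (Sample complexity)**.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. Use V-learning in step 2 and sample averages in step 3. Each of the following is achieved with probability at least $1-\beta$.*

1. *For any $\xi\ge0$, an $(\epsilon,\epsilon)$-CE in expectation is found from*
$$\widetilde{\mathcal O}\big(\min\{d,H^2\epsilon^{-2}\}\,H^5SA^2\epsilon^{-2}\big)\ \text{episodes}.$$
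2. *For a known $\xi>0$, an $(\epsilon,0)$-CE in expectation is found from $\widetilde{\mathcal O}(d\,H^7SA^2\xi^{-2}\epsilon^{-2})$ episodes.*

For bounded $d$, item 1 equals the unconstrained V-learning bound up to logarithms, and it saves a factor $H^4\epsilon^{-2}$ over [10]. For arbitrary $d$ it saves at least $H^2$. The next theorem shows that the remaining dependence on $d$ is necessary.

**Theorem 3** (Lower bound)**.** *There are absolute constants $C,c>0$ such that the following holds. Write $\iota=\ln(HSA/\epsilon)$, and let $d\ge1$, $H\ge2$, $S\ge3$, $A\ge C\iota^3$ and $0<\epsilon\le\min\{1,1/(C\iota^2)\}$. Consider games with at most $d$ constraints, $d_m\le1$, $\xi=1/8$ and $M=\mathcal O(\epsilon^{-4})$. Any learner that returns an $(\epsilon,\epsilon)$-CE in expectation with probability at least $1/2$ on every such game needs at least*

$$\frac{c}{\iota^{11}}\,\min\{d,\epsilon^{-2}\}\,\frac{H^2SA}{\epsilon^2}\quad\text{episodes}.$$

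In particular, for $H=2$ and $A$ a sufficiently large multiple of $\iota^3$, the minimax sample complexity is $\widetilde\Theta(\min\{d,\epsilon^{-2}\}S\epsilon^{-2})$. The dependence $\epsilon^{-4}$ is necessary exactly when $d$ is at least about $\epsilon^{-2}$.

**Technical novelty.** The proofs of Theorems 1 and 3 use a market with $d$ constrained buyers. Many unconstrained sellers jointly set a price vector, and the price vector selects one of many hidden sign vectors. The buyers' incentives force the prices to concentrate under each drawn policy, so each policy uses only logarithmically many sign vectors. The constraints force the signs to cancel over the lottery, so the lottery must use $\widetilde\Omega(d)$ of them. One further agent faces an independent bandit problem for each sign vector, and the learner must solve $\widetilde\Omega(d)$ of these problems.

The delicate point is to make price dispersion cost a buyer linearly while giving it only polylogarithmically many actions. This is what lets the bound extend to $d\approx\epsilon^{-2}$. Several ingredients are borrowed: price-setting players from [1], populations of low-influence players from [2], and hidden chains from query lower bounds [15, 22]. Our test functions combine the logarithmic bound for triangular truncation [17] with random Fourier features [20].

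## 6 Conclusion

We corrected the guarantee of [10], improved its rate from $1/\sqrt T$ to linear convergence, and removed Slater's condition. Up to logarithms and polynomial factors in $H$ and $A$, having $d$ constraints multiplies the sample complexity by $\min\{d,\epsilon^{-2}\}$. **Limitations:** A policy drawn from our lottery need not be feasible by itself, and Theorem 1 shows that this cannot be avoided in general. Our upper and lower bounds differ by powers of $H$ and one factor of $A$. Rule C needs a coordinator, and the lower bounds use many agents.

# Appendix

## A Test Functions and the Hidden Chain

Appendices A and B develop the construction shared by Theorems 1 and 3. Let $\epsilon$ be small and let $J$ be a large integer. Set

$$R=\frac8\epsilon,\quad B=\ln R,\quad \kappa=\frac1{8B},\quad \delta=\frac{\kappa}{200J},\quad L=2^J-1,\quad \ell=\sqrt{\frac{2J}d}.$$

We assume

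$$d\le2^J,\qquad 14\epsilon\le\delta\ell.\tag{3}$$

On $\mathbb R^d$ we use $\langle u,v\rangle=\frac1d\sum_mu_mv_m$ and $\|u\|=\frac1d\sum_m|u_m|$. The norm $\|\cdot\|_2$ is the ordinary Euclidean norm. The standard concentration inequalities used below can be found in [7].

**Lemma A.1.** *There is a family $\Psi$ of $\mathcal O(B^3)$ functions $[0,1]\to[-1,1]$, all $R$-Lipschitz and including the constant $1$, with the following property. For every $\lambda\ge0$, some $\psi\in\operatorname{conv}\Psi$ satisfies*

$$(\lambda-p)\psi(p)\ge\kappa|\lambda-p|-\epsilon\qquad\text{for all }p\in[0,1].$$

*Proof.* Let $\omega$ have density $1/(B\omega)$ on $[1,R]$. We use $\int_0^\infty\frac{\sin u}u\,du=\frac\pi2$ and $\big|\int_x^\infty\frac{\sin u}u\,du\big|\le\frac2x$. For $x\in[\epsilon,1]$ they give

$$\mathbb E\sin(\omega x)=\frac1B\int_x^{Rx}\frac{\sin u}u\,du\ge\frac1B\Big(\frac\pi2-1-\frac14\Big)\ge\frac{0.32}B.$$

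Draw $r=\mathcal O(B^3)$ independent copies $\omega_i$ and put $F(x)=\frac1r\sum_i\sin(\omega_ix)$. Take a grid of mesh at most $1/(100BR)$ in $[\epsilon,1]$; the logarithm of its size is $\mathcal O(B)$. By Hoeffding's inequality and a union bound, some realization has $F\ge0.26/B$ on the grid. Since $F$ is $R$-Lipschitz, $F\ge1/(4B)$ on all of $[\epsilon,1]$.

Let $\Psi$ consist of $1$, $\pm\sin(\omega_ip)$ and $\pm\cos(\omega_ip)$. For $\lambda>1$, take $\psi=1$. For $\lambda\le1$, take $\psi(p)=F(\lambda-p)/2$. By the angle-difference formula, this is a combination of the sines and cosines whose coefficients have absolute sum at most $1$. Hence it lies in $\operatorname{conv}\Psi$.

If $|\lambda-p|\ge\epsilon$, then $(\lambda-p)\psi(p)\ge\kappa|\lambda-p|$, because $F$ is odd. Otherwise $(\lambda-p)\psi(p)\ge-\epsilon/2\ge\kappa|\lambda-p|-\epsilon$. □

Draw $Z_1,\dots,Z_L$ independently and uniformly from $\{\pm1\}^d$.

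**Lemma A.2.** *With probability at least $1-e^{-4J}$, every distribution $\mu$ on $\{1,\dots,L\}$ satisfies*

$$\|\mu\|_2\le2\Big\|\sum_k\mu_kZ_k\Big\|+6\ell.\tag{4}$$

*Proof.* Let $X=\sup_\mu\big(\mathbb E\|\sum_k\mu_kZ_k\|-\|\sum_k\mu_kZ_k\|\big)$, and let $e_1,\dots,e_d$ be independent uniform signs. Symmetrization, the contraction inequality and the sub-Gaussian maximal inequality give

$$\mathbb EX\le2\,\mathbb E\sup_\mu\frac1d\sum_me_m\Big|\sum_k\mu_kZ_{k,m}\Big|\le2\,\mathbb E\max_k\langle e,Z_k\rangle\le2\sqrt{\frac{2\ln L}d}\le2\ell.$$

Changing the $m$-th coordinates of all the $Z_k$ changes $X$ by at most $1/d$. McDiarmid's inequality therefore gives $\Pr[X>3\ell]\le e^{-2d\ell^2}=e^{-4J}$. Finally, Khintchine's inequality gives $\mathbb E\|\sum_k\mu_kZ_k\|\ge\|\mu\|_2/2$. □

For $p\in\mathbb R^d$ and $u\in\{1,2,3\}$, define

$$f_k(p)=\big\langle p-\tfrac12\mathbf 1,Z_k\big\rangle,\qquad k_u(p)=1+\max\big(\{0\}\cup\{1\le k<L:f_k(p)>u\ell\}\big).$$

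Then $1\le k_3\le k_2\le k_1\le L$. The *index* $k(p)$ is the integer in $[k_3(p),k_1(p)]$ divisible by the largest power of two. It is unique, since between two integers with the same 2-adic valuation lies one with a larger valuation.

**Lemma A.3.** *(i) If $k(p)<L$, then $f_{k(p)}(p)\le3\ell$. (ii) For every $\lambda\in\mathbb R^d$, the index takes at most $J$ values on the ball $\{p:\|p-\lambda\|\le\ell\}$.*

*Proof.* Item (i) follows from $k(p)\ge k_3(p)$.

For (ii), every $p$ in the ball has $|f_k(p)-f_k(\lambda)|\le\ell$ for all $k$. Hence $k_3(p)\le k_2(\lambda)\le k_1(p)$. Suppose two points of the ball have different indices with the same valuation. Their two intervals both contain $k_2(\lambda)$, so their union is an interval. This union contains an integer of larger valuation, which contradicts the definition of one of the two indices. The possible valuations are $0,\dots,J-1$, which proves (ii). □

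## B Properties of the Market Game

There are $d$ *buyers*. Buyer $m$ chooses a function $\psi_m\in\Psi$. It is served by $K=\lceil R/\epsilon\rceil$ *sellers*, who choose bits $z_{m,i}\in\{0,1\}$. The joint action at step 1 determines

$$p_m=\frac1K\sum_iz_{m,i},\qquad Q_m=\psi_m(p_m),\qquad \Gamma=Z_{k(p)}.$$

The raw rewards at step 1 are as follows.

- Buyer $m$ has objective reward $-p_mQ_m$ and one constraint reward $Q_m-\delta\Gamma_m$, with threshold $0$.
- Seller $(m,i)$ has objective reward $z_{m,i}Q_m$ and no constraint.

The actual rewards and thresholds are obtained through $x\mapsto(x+2)/4$. Thus an error $\epsilon$ in the game is an error $4\epsilon$ in raw units. Choosing $\psi_m=1$ gives raw slack at least $1-\delta\ge1/2$, so Assumption 1 holds with $\xi=1/8$.

The game may have further agents, states and steps, subject to two conditions. Buyers and sellers receive nothing after step 1. Also, the rewards and transitions depend on $Z$ only through $(k(p),Z_{k(p)})$.

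For a policy $\pi$, let $\mu^\pi$ be the law of $k(p)$. For a lottery $w$, let $\mu=\mathbb E_{\pi\sim w}\mu^\pi$. Call the pair $(Z,w)$ *regular* if (4) holds for all distributions and $\mu_L\le e^{-J}$.

**Lemma B.1.** *If a learner uses $N\le L-2$ episodes and outputs $w$, then $(Z,w)$ is regular with probability at least $1-2e^{-J}$.*

*Proof.* Append an episode $N+1$ that is played with a policy drawn from $w$. Consider an auxiliary process with the same randomness, in which episode $i$ computes the $k_u$ using only the scores $f_k$ with $k<i$. Its index in episode $i$ is at most $i$, so its feedback involves only $Z_1,\dots,Z_i$. Consequently, its price vector $p^i$ in episode $i$ is independent of $(Z_k)_{k\ge i}$.

By Hoeffding's inequality, $\Pr[f_k(p^i)>\ell]\le e^{-2d\ell^2}=e^{-4J}$ for $k\ge i$. Except with probability $L^2e^{-4J}\le e^{-2J}$, none of these events occurs. In that case the auxiliary and real processes coincide, by induction on $i$, and the last index is at most $N+1<L$.

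It follows that the expectation of $\mu_L$ is at most $e^{-2J}$. Markov's inequality and Lemma A.2 complete the proof. □

Below, $\mathbb E_w$ and $\mathbb P_w$ refer to drawing $\pi\sim w$ and then playing step 1 under $\pi$, with the game fixed.

**Lemma B.2.** *Let $(Z,w)$ be regular, and let the buyers and sellers satisfy Definition 3.1 with errors $(\epsilon,\epsilon)$. Then there are sets $\mathcal K(\pi)$ of at most $J$ indices, determined by $Z$ and $\pi$, such that*

$$\mathbb P_w[k(p)\notin\mathcal K(\pi)]\le\frac1{20J},\qquad \mathbb E_w\max_k\mu_k^\pi\ge\frac{0.95}J,\qquad \|\mu\|_2\le26\ell.\tag{5}$$

*If the buyers also satisfy (2), then $\mathbb E_w\|\mu^\pi\|_2\le26\ell$.*

*Proof.* We work in raw units.

**Step 1: sellers.** A seller who always plays $0$ earns $0$. A seller who always plays $1$ moves $p_m$ by at most $1/K$, and so earns at least $\mathbb E_\pi Q_m-\epsilon$. Its gap at $\pi$ is therefore at least $(\mathbb E_\pi Q_m)_+-\epsilon-\mathbb E_\pi[z_{m,i}Q_m]$. Averaging over $i$ and $\pi$ gives

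$$\mathbb E_w[p_mQ_m]\ge\mathbb E_w(\mathbb E_\pi Q_m)_+-5\epsilon.\tag{6}$$

**Step 2: constraints.** We have $\mathbb E_wQ_m\ge\delta\,\mathbb E_w\Gamma_m-4\epsilon$. Put $U_m=|\mathbb E_w\Gamma_m|$. By (6), Jensen's inequality and $x_+=(x+|x|)/2$,

$$\mathbb E_w[p_mQ_m]\ge\frac\delta2\big(\mathbb E_w\Gamma_m+U_m\big)-9\epsilon.\tag{7}$$

Under (2) we have the stronger bound $\mathbb E_w(\delta\,\mathbb E_\pi\Gamma_m-\mathbb E_\pi Q_m)_+\le4\epsilon$. In that case (6) gives (7) with $U_m=\mathbb E_w|\mathbb E_\pi\Gamma_m|$.

**Step 3: buyers.** Fix $\pi$. Restrict buyer $m$ to modifications that draw a function from a fixed distribution on $\Psi$. These leave $p$ and $\Gamma$ unchanged. Finding the best feasible one is a feasible and bounded linear program. By duality, there is $\lambda_m=\lambda_m(\pi)\ge0$ such that its value is

$$\max_{\psi\in\operatorname{conv}\Psi}\mathbb E_\pi\big[(\lambda_m-p_m)\psi(p_m)-\delta\lambda_m\Gamma_m\big]\ \ge\ \mathbb E_\pi\Big[\frac\kappa2|\lambda_m-p_m|-\delta p_m\Gamma_m\Big]-\epsilon.$$

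The inequality uses Lemma A.1, the bound $\lambda_m\Gamma_m\le p_m\Gamma_m+|\lambda_m-p_m|$, and $\delta\le\kappa/2$.

The buyer's gap at $\pi$ is at least this value plus $\mathbb E_\pi[p_mQ_m]$, and its mean over $\pi$ is at most $4\epsilon$. Combining this with (7) gives

$$\frac\kappa2\,\mathbb E_w|\lambda_m-p_m|+\frac\delta2U_m\le\delta\,\mathbb E_w\big[(p_m-\tfrac12)\Gamma_m\big]+14\epsilon.\tag{8}$$

**Step 4: averaging over buyers.** The average over $m$ of the expectation on the right of (8) is $\mathbb E_wf_{k(p)}(p)$. By Lemma A.3(i) and $f_L\le1/2$, this is at most $3\ell+\mu_L/2$. By regularity and (3), it is at most $4\ell$. Using (3) again,

$$\frac\kappa2\,\mathbb E_w\|\lambda(\pi)-p\|+\frac\delta2\cdot\frac1d\sum_mU_m\le5\delta\ell.$$

Both terms on the left are nonnegative. The first gives $\mathbb E_w\|\lambda(\pi)-p\|\le\ell/(20J)$. Let $\mathcal K(\pi)$ be the set of indices attained on the ball of radius $\ell$ around $\lambda(\pi)$. Lemma A.3(ii) and Markov's inequality give the first bound in (5). The second bound follows because $\max_k\mu_k^\pi\ge\mu^\pi(\mathcal K(\pi))/J$.

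The other term gives $\frac1d\sum_mU_m\le10\ell$. For the first choice of $U_m$, this says $\|\sum_k\mu_kZ_k\|\le10\ell$. For the second choice, it says $\mathbb E_w\|\sum_k\mu^\pi_kZ_k\|\le10\ell$. Inequality (4) now yields the two remaining claims. □

## C Proof of Theorem 1

Use the market game with $H=S=1$, $J=\lfloor\epsilon^{-1/3}\rfloor$ and $d=1600J^3$. It has $d(K+1)=\mathcal O(\epsilon^{-3})$ agents and $\mathcal O(B^3)$ actions per agent. Here $\ell=1/(\sqrt{800}\,J)$, so $\delta\ell$ is of order $\epsilon^{2/3}/\log(1/\epsilon)$. Thus (3) holds for small $\epsilon$.

Condition (2) implies Definition 3.1 with errors $(\epsilon,\epsilon)$. If $(Z,w)$ were regular and satisfied (2), Lemma B.2 would give

$$\frac{0.95}J\le\mathbb E_w\max_k\mu_k^\pi\le\mathbb E_w\|\mu^\pi\|_2\le26\ell<\frac{0.92}J,$$

which is impossible. By Lemma B.1, a learner with at most $2^J-3$ episodes succeeds with probability at most $2e^{-J}<1/2$ on the random game. Hence it succeeds with probability below $1/2$ on some fixed game. □

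## D Proof of Theorem 2

**Step 1: what one iteration certifies.** An agent with $d_m=0$ has $D^{(m)}(\pi_t)\le\alpha$ at every iteration. Now fix an agent with $d_m\ge1$ and an iteration $t$, and drop the superscript $(m)$. By steps 2 and 3 of the algorithm, every modification $\phi$ satisfies

$$\begin{aligned}V_0(\phi\circ\pi_t)+\lambda_t^\top V(\phi\circ\pi_t)&\le V_0(\pi_t)+\lambda_t^\top V(\pi_t)+\alpha(1+\|\lambda_t\|_1)\\&\le V_0(\pi_t)+\lambda_t^\top(\widehat V_t+2\alpha\mathbf 1)+\alpha.\end{aligned}\tag{9}$$

Let $\phi^*$ attain the maximum in (1), and let $\phi^\circ$ be given by Assumption 1. Add (9) for $\phi^*$ with weight $1-\theta$ to (9) for $\phi^\circ$ with weight $\theta$. The combined constraint values are at least $c+\tau\mathbf 1$, and $V_0(\phi^\circ\circ\pi_t)\ge0$. Therefore

$$(1-\theta)V_0(\phi^*\circ\pi_t)-V_0(\pi_t)\le\lambda_t^\top g_t+\alpha.\tag{10}$$

This gives $D(\pi_t)\le\lambda_t^\top g_t+\alpha+\theta H$. We also have $D(\pi_t)\le H$ and $V(\pi_t)\ge\widehat V_t-\alpha\mathbf 1$. Hence

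$$D(\pi_t)\le-G_{t,(m,0)}+\alpha+\theta H,\qquad V_j(\pi_t)\ge c_j+\tau-3\alpha+G_{t,(m,j)}.$$

The output weights satisfy $\sum_tw_tG_{t,i}\ge-\gamma_T$ for every $i$. Averaging the last display with these weights proves the two guarantees. It remains to bound $\gamma_T$.

**Step 2: two properties of $G_t$.** The left side of (10) is at least $-H$, so $G_{t,(m,0)}\le H+\alpha$. Assumption 1 gives $0\le c_j+\tau\le H$, so $g_{t,j}\in[-H,H+2\alpha]$. Since $\alpha\le H/2$,

$$G_t\in[-H,2H]^{\mathcal I}.\tag{11}$$

By the definition of $\lambda_t$,

$$y_t^\top G_t\ge\sum_{m:\,d_m\ge1}\Big(-y_{t,(m,0)}\lambda_t^{(m)\top}g_t^{(m)}+\sum_{j\ge1}y_{t,(m,j)}g^{(m)}_{t,j}\Big)=0.\tag{12}$$

**Step 3: Rule C.** Suppose $\gamma_t>0$. By the minimax theorem, some $y^*\in\Delta$ has $y^{*\top}G_u\le-\gamma_t$ for all $u\le t$. Put $\vartheta=\gamma_t/(3H)$, which is at most $1/3$ by (11). For every $y\in\Delta$ and $u\le t$,

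$$\big((1-\vartheta)y^*+\vartheta y\big)^\top G_u\le-\tfrac23\gamma_t+2H\vartheta=0.$$

Thus $P_{t+1}$ contains $(1-\vartheta)y^*+\vartheta\Delta$. In particular it has nonempty interior, so the next iteration is well defined. Moreover,

$$\operatorname{vol}(P_{t+1})\ge\Big(\frac{\gamma_t}{3H}\Big)^{n-1}\operatorname{vol}(\Delta).$$

The map $y\mapsto y^\top G_t$ is nonconstant on $\Delta$, since it is negative at $y^*$ and nonnegative at $y_t$. By (12), $P_{t+1}\subseteq P_t\cap\{y:(y-y_t)^\top G_t\le0\}$. Hence $\operatorname{vol}(P_{t+1})\le\frac23\operatorname{vol}(P_t)$.

If $\gamma_T>0$, the two volume bounds give $(\gamma_T/3H)^{n-1}\le(2/3)^T$. Since $n\le2d$ and $\ln(3/2)>2/5$, we obtain $\gamma_T\le3He^{-T/(5d)}$.

**Step 4: Rule E.** On any sequence of losses in $[0,1]^n$, exponential weights with rate $\sqrt{8\ln n/T}$ has regret at most $\sqrt{T\ln n/2}$ (Theorem 2.2 of [8]). Suppose the algorithm does not stop early. Rescaling by (11) and using (12),

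$$0\le\sum_{t=1}^Ty_t^\top G_t\le\min_i\sum_{t=1}^TG_{t,i}+3H\sqrt{\frac{T\ln n}2}.$$

Uniform weights are feasible in step 5, so $\gamma_T\le3H\sqrt{\ln(2d)/(2T)}$. □

## E Proof of Corollary 5.1

Choose the better of the two rules. Theorem 2 gives $\gamma_T\le\alpha$ for

$$T=\Big\lceil\min\Big\{5d\ln\frac{3H}\alpha,\ \frac{9H^2\ln(2d)}{2\alpha^2}\Big\}\Big\rceil.$$

Use fresh episodes in each iteration. By Fact 2.1, step 2 succeeds with probability at least $1-\beta/(2T)$ from $\widetilde{\mathcal O}(H^5SA^2\alpha^{-2})$ episodes. By Hoeffding's inequality, step 3 succeeds with the same probability from $\mathcal O(H^2\alpha^{-2}\log(4dT/\beta))$ episodes. With probability at least $1-\beta$ all steps succeed, and the total cost is $\widetilde{\mathcal O}(TH^5SA^2\alpha^{-2})$.

For item 1, take $\tau=0$ and $\alpha=\epsilon/4$. The expected gap is at most $2\alpha$, and the average violation is at most $4\alpha=\epsilon$.

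For item 2, take $\alpha=\epsilon\xi/(6H)$ and $\tau=4\alpha\le\xi$. Then $\tau-3\alpha-\gamma_T\ge0$, so there is no average violation. Since $\xi\le H$, the expected gap is at most $2\alpha+4\alpha H/\xi\le\epsilon$. □

## F Proof of Theorem 3

**Parameters.** Take $J=\lceil\log_2(H^2SA\epsilon^{-4})\rceil+2$. Then $J=\Theta(\iota)$ and $B\le J$. Condition (3) holds whenever $d\le c_1\epsilon^{-2}J^{-3}$, for a small absolute constant $c_1$. Replace $d$ by $\min\{d,\lfloor c_1\epsilon^{-2}J^{-3}\rfloor\}$, which is at least $1$ when $C$ is large. It now suffices to rule out

$$N\le\frac{c_2\,dH^2SA}{J^8\epsilon^2}\tag{13}$$

episodes, for a small absolute constant $c_2$. Such an $N$ is at most $2^J/4\le L-2$, so Lemma B.1 applies. Put

$$S_0=S-2,\qquad \rho=\frac{2J}A,\qquad \zeta=\frac{10J\epsilon}{H-1}.$$

For large $C$, the integer $J$ is large, $|\Psi|\le A$, $2\rho\le1/(20J)$ and $\zeta\le1/4$.

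**The game.** The initial state $s$ is uniform on $S_0$ states. The other two states, *win* and *lose*, are absorbing. Add to the market an unconstrained *guesser* with action $b\in\{1,\dots,A\}$. Draw bits $\sigma_{k,s,b}\sim\mathrm{Bernoulli}(\rho)$, independently of each other and of $Z$.

After step 1, the game moves to *win* with probability $\frac12+\zeta\sigma_{k(p),s,b}$, and otherwise to *lose*. The guesser earns $1$ at each step spent in *win*, and $0$ at all other steps. There are $d(K+1)+1=\mathcal O(\epsilon^{-4})$ agents. Define the *hit rate* of the output lottery by $\mathsf h=\mathbb E_w\sigma_{k(p),s,b}$.

Let $\mathcal F$ be generated by $Z$, the learner's randomness and its observations. Let $\mathcal E$ be the event that the hypotheses of Lemma B.2 hold. This event depends only on $Z$ and $w$, so it belongs to $\mathcal F$.

**Step 1: success requires a large hit rate.** Call $(k,s)$ *empty* if $\sigma_{k,s,b}=0$ for all $b$. This has probability at most $e^{-2J}$. Let $\mathcal E'$ be the event that, for every $k$, the pair $(k,s)$ is empty for at most a $1/(20J)$ fraction of the initial states. By Markov's inequality and a union bound, $\mathcal E'$ fails with probability at most $20J\,2^Je^{-2J}$.

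Suppose $\mathcal E$ and $\mathcal E'$ hold. Given $\pi$, let $k^*$ maximize $\mu_k^\pi$. Consider the modification that plays, at state $s$, an action $b$ with $\sigma_{k^*,s,b}=1$ whenever one exists. Its hit rate is at least $\mu^\pi_{k^*}-1/(20J)$. By (5), this has mean at least $0.9/J$ over $\pi$.

The guesser's expected gap is thus at least $(H-1)\zeta(0.9/J-\mathsf h)$. If this is at most $\epsilon$, then

$$\mathsf h\ge0.8/J.\tag{14}$$

**Step 2: few indices are learned.** Given $Z$, each episode provides one Bernoulli observation about one known coordinate $(k,s,b)$ of $\sigma$. The likelihood factorizes, so the bits remain independent under the posterior. Let $q_{k,s,b}$ be their posterior means, and consider the potential

$$\sum_{k,s,b}\Big(\frac{q_{k,s,b}}\rho-1-\ln\frac{q_{k,s,b}}\rho\Big).$$

It starts at zero. One episode changes one mean from $q$ to $q'$, and the conditional expectation of $q'$ is $q$. By Bayes' rule, the expected increase of the potential is

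$$\mathbb E[\ln q-\ln q']=\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12+\zeta q\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12+\zeta\big)\Big)\le\frac{\zeta^2}{1/4-\zeta^2}\le6\zeta^2.$$

Since $x-1-\ln x\ge(x-2)_+/2$ for $x>0$, the final posterior satisfies

$$\mathbb E\sum_{k,s,b}(q_{k,s,b}-2\rho)_+\le12\rho\zeta^2N.$$

Define

$$\Theta_k=\frac1{S_0}\sum_{s,b}(q_{k,s,b}-2\rho)_+,\qquad \mathcal L=\Big\{k:\Theta_k>\frac1{20J^2}\Big\}.$$

Then $\mathbb E|\mathcal L|\le240J^2\rho\zeta^2N/S_0$. Markov's inequality and (13) give

$$\Pr\big[|\mathcal L|>(520J\ell)^{-2}\big]\le\mathcal O\Big(\frac{J^4\ell^2\rho\zeta^2N}{S_0}\Big)=\mathcal O\Big(\frac{J^8\epsilon^2N}{dH^2SA}\Big)\le\frac18,\tag{15}$$

provided $c_2$ is small enough.

**Step 3: the hit rate is small.** Suppose $\mathcal E$ holds and $|\mathcal L|\le(520J\ell)^{-2}$. Both conditions are $\mathcal F$-measurable. Under any policy, a given triple $(k,s,b)$ occurs with probability at most $1/S_0$. Use $q\le2\rho+(q-2\rho)_+$, and separate the cases $k(p)\notin\mathcal K(\pi)$, $k(p)\in\mathcal L$ and $k(p)\in\mathcal K(\pi)\setminus\mathcal L$. This gives

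$$\mathbb E[\mathsf h\mid\mathcal F]=\mathbb E_wq_{k(p),s,b}\le2\rho+\mathbb P_w[k(p)\notin\mathcal K(\pi)]+\mu(\mathcal L)+\mathbb E_w\sum_{k\in\mathcal K(\pi)\setminus\mathcal L}\Theta_k.$$

Each of the four terms is at most $1/(20J)$. For the first this is the choice of $\rho$, and for the second it is (5). For the third, $\mu(\mathcal L)\le\sqrt{|\mathcal L|}\,\|\mu\|_2\le26\ell/(520J\ell)$. For the fourth, the sum has at most $J$ terms, each at most $1/(20J^2)$.

Hence $\mathbb E[\mathsf h\mid\mathcal F]\le0.2/J$. By Markov's inequality, (14) has conditional probability at most $1/4$.

**Conclusion.** If the learner succeeds, then at least one of four events occurs: $(Z,w)$ is not regular; $\mathcal E'$ fails; the event in (15) occurs; or the conditions of Step 3 hold together with (14). The success probability on the random game is therefore at most

$$2e^{-J}+20J\,2^Je^{-2J}+\frac18+\frac14<\frac12.$$

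So the learner succeeds with probability below $1/2$ on some fixed game. Restoring the original value of $d$ in (13) loses a factor $\mathcal O(J^3)$, which gives the stated bound. □

## G The Baseline Guarantee

We check that the algorithm of [10] satisfies Definition 3.1. Its gap bound, eq. (14) of [10], is not affected by the error described in Section 3.1.

For the constraints, fix an agent and write $v_t=V(\pi_t)-c$. That algorithm starts from $\lambda_0=0$ and projects $\lambda_t-\eta v_t$ onto $[0,2H/\xi]^{d_m}$, with $\eta=1/\sqrt T$. Let $\alpha$ be the accuracy of its primal update. Comparing $\pi_t$ with the Slater modification gives $\lambda_t^\top v_t\ge\xi\|\lambda_t\|_1-H-\alpha$. Hence

$$\|\lambda_{t+1}\|_2^2\le\|\lambda_t\|_2^2-2\eta\big(\xi\|\lambda_t\|_2-H-\alpha\big)+\eta^2d_mH^2.$$

The norm cannot increase once it exceeds $(H+\alpha+\eta d_mH^2/2)/\xi$, and one step changes it by at most $\eta\sqrt{d_m}H$. For $\alpha\le H/2$ and large $T$, it therefore stays below $2H/\xi$. The upper faces of the box are then never reached, so $\lambda_T\ge-\eta\sum_{t<T}v_t$ entrywise. This gives

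$$\frac1T\sum_{t<T}V(\pi_t)\ge c-\frac{2H}{\xi\sqrt T}\mathbf 1.\qquad\square$$
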